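# The Computational Price of Label-Subset Membership Queries

Claude

*Autonomous unpublished manuscript*

**Abstract—** In query-response learning, an annotator reports only whether the class of an example lies in a given subset of the $k$ labels. Statistically, little is lost: at fixed accuracy, $O(\log k)$ answers about different examples can replace one exact label. This paper asks whether polynomial-time learners can match that rate, with random or adaptively designed queries. Assuming only that one-way functions exist, we show that they cannot. We construct a class that is efficiently learnable under every distribution from $O(N/\varepsilon)$ exactly labeled examples. Every efficient learner that asks $b$ arbitrary yes/no questions per example needs $\Omega(Nk/(2^b\varepsilon))$ examples for this class. Guessing the label attains this bound, so the worst-case price of one question per example is $\Theta(k)$. When the label space is exponentially large, efficient learning can be impossible even if the annotator reveals all but $\omega(\log\lambda)$ bits of each label, where $\lambda$ is the size parameter.

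**Index Terms—** Label-subset membership queries, adaptive query design, computational sample complexity, one-way functions.

## I. Introduction

Weakly supervised learning replaces exact class labels by cheaper observations, such as candidate sets [3] or complementary labels [4]. Su, Li, Hua and Yang [1] studied a form in which the observation is the answer to a question. For an example $(x,y)$, a random subset $L$ of $m$ labels is drawn, and the learner sees only
$$s=\mathbf 1\{y\in L\}.$$
They showed that the supervised risk can be estimated without bias from these responses. They left non-uniform, noisy and adaptive queries open.

The statistical theory of this setting is encouraging. Hutton, Melrod and Shao [2] show that suitably balanced questions cost only a polylogarithmic factor in $k$ over exact labels. Such guarantees, like the excess-risk bound of [1], rely on a search over the hypothesis class.

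A user who already has an efficient supervised learner has a much cruder option. One can guess a label, ask whether it is right, and discard the example if it is not. This preserves efficiency but multiplies the number of examples by $k$. The question for query design is therefore how much of the gap between $\log k$ and $k$ better questions can close in polynomial time.

We show that in general they close none of it, up to a constant factor. For one class, and for every number $b$ of questions per example, the number of examples needed by polynomial-time learners is
$$\Theta\!\left(\frac{k}{2^b}\cdot\frac N\varepsilon\right),$$
where $\Theta(N/\varepsilon)$ is the number needed with exact labels. The lower bound lets each question depend on the instance and on all earlier answers.

The difficulty lies in making the class learnable under every distribution. One would like the labels to be pseudorandom under a key, and to reveal that key when enough of them are known exactly. This is circular, since the key would have to protect information about itself. We order the instances and let each label carry information only about the keys of later instances. Each bit of the label serves one scale of this order. Exact labels give linear equations in the keys. A single answer is worth only about $1/k$ of an equation at the coarsest scale.

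This paper makes three contributions.

- We determine the worst-case computational price of adaptive label-subset queries up to an absolute constant, for every number of questions per example.
- We show that $b$ questions per example preserve efficient learnability for all classes if and only if $k/2^b$ is polynomially bounded.
- We obtain both results for noiseless, distribution-free learning with arbitrary output hypotheses, assuming only one-way functions.

Section II discusses earlier work. Section III defines the model and states the main theorem. Section IV constructs the hard class, and Section V discusses the scope of the result. All proofs are in the appendices.

## II. Related Work

### A. Query-based supervision

Cabannes et al. [5] allow one label query per arriving example and use the answers to form stochastic gradients. Hanneke et al. [6] characterize the sample complexity of singleton queries up to logarithmic factors, and [2] treats general query families. We use the protocol of [2], with every subset allowed. The lower bounds in these works are statistical.

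### B. Computation with weak labels

Fotakis et al. [7] simulate statistical-query algorithms from sufficiently informative coarse labels. For linear classifiers, there are statistical-query lower bounds under certain partial-label mechanisms [8], and fitting a given set of bandit observations is NP-hard [9]. These hardness results do not address a learner that chooses arbitrary questions and outputs an arbitrary hypothesis.

### C. Cryptographic separations in learning

Decatur, Goldreich and Ron [10] showed that efficient learners may need more examples than unrestricted ones, using encoded pseudorandom seeds. Blanc et al. [11] combine pseudorandom functions with erasure list decoding to separate two noise models under a fixed distribution. The idea of ordering the domain so that early examples unlock later ones is due to Blum [12]; see also Bun [13]. Our seeds are arranged in the tree of Goldreich, Goldwasser and Micali [14].

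### D. Leakage and information constraints

A question about a label resembles local leakage from a share of a secret [15], [16]. Our bound for one question is a chi-square calculation of the kind used in communication-limited inference [17]. We combine it with the leftover hash lemma [18] and with a truncation in the spirit of Raz [19]. Our decoder uses erasure list decoding of random linear codes [20], followed by pruning with a subspace-evasive set [21].

### E. Position of the present work

The tools above are known. What is new is their arrangement into a distribution-free class whose keys can be recovered from exact labels but are hidden from all adaptive questions, with no loss in the dependence on $k$. To our knowledge, no earlier result shows that the computational price of unrestricted label queries exceeds their statistical price.

## III. Adaptive Label-Subset Queries and Their Price

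### A. Problem Setting

Let $\lambda$ be a size parameter and let $\mathcal Y=\{0,\dots,k-1\}$. The parameters $k=k(\lambda)\le 2^\lambda$ and $b=b(\lambda)$ are computable in polynomial time. All statements concern sufficiently large $\lambda$, and $\mathrm{negl}(\lambda)$ denotes a quantity that is $\lambda^{-\omega(1)}$.

A class $\mathcal C$ consists, for each $\lambda$, of functions from strings of polynomial length to $\mathcal Y$, computed by circuits of polynomial size. For a target $h\in\mathcal C$ and an instance distribution $\mathcal D$, the risk of a predictor is
$$R(f)=\Pr_{x\sim\mathcal D}[f(x)\ne h(x)].$$
An algorithm *learns* $\mathcal C$ if, for all $h$, $\mathcal D$ and $\varepsilon$, it outputs a circuit of risk at most $\varepsilon$ with probability at least $2/3$. It is *efficient* if it runs in time $\mathrm{poly}(\lambda,1/\varepsilon)$.

### B. Data Generation Process

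**Definition 1 ($b$-bit query learner).** In round $t$, the learner receives a fresh instance $x_t\sim\mathcal D$ and chooses a circuit $g_t:\mathcal Y\to\{0,1\}^b$. The choice may depend on $x_t$, on all earlier rounds and on random coins. The learner then receives $g_t(h(x_t))$.

For $b=1$, the circuit $g_t$ is the indicator of a label subset. For polynomial $k$, this includes the mechanism of [1] for every $m$, together with its non-uniform and adaptive variants. It also includes efficiently samplable noise applied to the answer, which the learner can add itself. A general $b$ covers $b$ successive yes/no questions about one example, and $b=\lceil\log_2k\rceil$ is exact supervision.

**Assumption 1.** There is a one-way function secure against polynomial-size circuits.

By [18], Assumption 1 gives pseudorandom generators with $\lambda$-bit seeds and any polynomial output length. No polynomial-size circuit distinguishes their output from a uniform string with more than negligible advantage.

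### C. Two General Reductions

Two elementary reductions frame the question. Neither needs Assumption 1.

**Proposition 1 (Guessing).** Suppose that an algorithm succeeds with probability $1-\delta$ from $n$ exactly labeled examples. Put $q=\min\{k,2^b-1\}$. Then a $b$-bit query learner achieves the same risk with probability at least $1-\delta-e^{-3n}$ from $\lceil 8nk/q\rceil$ examples. The extra time is $\mathrm{poly}(\lambda)$ per example.

**Proposition 2 (Searching).** Suppose that an algorithm reaches risk $\varepsilon/4$ with probability $1-\delta$ from $n$ exactly labeled examples. Draw query subsets independently from a law that separates every pair of labels with the same probability $\alpha\ge1/2$. Then $O(n\log k/\varepsilon)$ one-bit examples suffice to reach risk $\varepsilon$ with probability at least $0.99-\delta$, if time is unrestricted.

The mechanism of [1] with $m=\lfloor k/2\rfloor$ satisfies the condition of Proposition 2. So does a random parity of the bits of the label. Thus, at fixed accuracy, the statistical price of one question per example is $O(\log k)$.

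### D. Main Result

**Theorem 1.** Suppose that Assumption 1 holds and $8\le k\le2^\lambda$. Put $N=\lambda^6$. There is a class $\mathcal C$ with the following properties.

(a) An efficient algorithm learns $\mathcal C$ from $O(N/\varepsilon)$ exactly labeled examples, with success probability at least $9/10$.

(b) Let $1\le b\le\lceil\log_2k\rceil$ and $1/\mathrm{poly}(\lambda)\le\varepsilon\le1/4$. For all sufficiently large $\lambda$, every efficient $b$-bit query learner for $\mathcal C$ uses more than
$$\frac1{12000}\cdot\frac k{2^b}\cdot\frac N\varepsilon$$
examples.

The class does not depend on $b$. Taking $b=\lceil\log_2k\rceil$ shows that (a) is optimal. Together with Proposition 1, the theorem gives two consequences.

**Corollary 1 (The price of queries).** Under the assumptions of Theorem 1, if $k/2^b\le\mathrm{poly}(\lambda)$, then efficient $b$-bit query learning of $\mathcal C$ takes $\Theta(k/2^b)$ times as many examples as efficient supervised learning. For $b=1$, the uniformly random singleton query is optimal up to a constant factor.

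**Corollary 2 (When queries preserve efficiency).** Under the assumptions of Theorem 1, the following are equivalent:

1. Every class that is efficiently learnable from exact labels is efficiently learnable from $b$-bit queries.
2. $b\ge\log_2k-O(\log\lambda)$.

## IV. A Class That Questions Cannot Unlock

### A. Hiding a Secret in One Label Bit

The basic component is a game against a computationally unbounded player. Fix a set $V\subseteq\mathbb F_2^e$ of size $2^d$, an integer $r\ge0$, and positive integers $q_1,\dots,q_T$. A secret $v$ is drawn uniformly from $V$. Round $t$ has three steps.

1. The player is shown a fresh uniform matrix $A_t\in\mathbb F_2^{(r+1)\times e}$.
2. The player chooses a function $g_t$ on $\mathbb F_2^r\times\mathbb F_2$ with at most $q_t$ values.
3. The player receives $g_t(u_t,z_t)$, where $u_t\in\mathbb F_2^r$ is fresh and uniform.

In the *real* game, $z_t=\langle(1,u_t),A_tv\rangle$. In the *ideal* game, $z_t$ is a fresh uniform bit. The *cost* of round $t$ is $q_t2^{-r-1}$. In particular, revealing the whole pair $(u_t,z_t)$ costs $1$.

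**Lemma 1.** If $r+1\le d/4$ and the total cost is at most $d/16$, then the transcripts of the two games have total variation distance at most $(2T+1)2^{-d/30}$.

An exact pair gives one linear equation in $v$. Lemma 1 says that a yes/no answer is worth only about $2^{-r}$ of an equation, even when the questions are adaptive.

### B. Construction

Put $\ell=\lfloor\log_2(k-1)\rfloor$, so that $k/2\le2^\ell<k$. Identify $\mathbb F_2^\ell$ with $2^\ell$ of the labels, and call one further label $\bot$. For $1\le j\le\ell$, put
$$\tau=5\lambda,\qquad d_j=\lfloor N/j^2\rfloor,\qquad e_j=d_j+20\lambda^3 .$$
Then $d_j\ge\lambda^4$, $d_j\ge N2^{-j-1}$ and $e_j\le2d_j$.

**Positions.** Take a complete ordered 4-ary tree of depth $\ell$, and attach $N$ *positions* to each leaf. The $M=4^\ell N$ positions are ordered from left to right. The *block* of a node is the set of positions below it. The *path* of a node consists of the node and its ancestors, excluding the root. Let $w_j(i)$ be the node of depth $j$ above position $i$.

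**Seeds.** Let $G$ be a pseudorandom generator of sufficient polynomial length. Each node $w$ has a $\lambda$-bit seed $K_w$, and the seed of the root is denoted by $K$. Disjoint parts of $G(K_w)$ supply:

- a second $\lambda$-bit seed $J_w$;
- if $w$ is internal, the seeds of its four children;
- if $w$ is a leaf, matrices $B_{i,j}\in\mathbb F_2^{(\ell-j+1)\times e_j}$ for its positions $i$ and all $1\le j\le\ell$.

**Secrets.** Let $w$ have depth $j\ge1$. Its *payload* $\theta_w$ lists, in a fixed order:

- $K_{w'}$, for every right sibling $w'$ of a node on the path of $w$;
- $J_{w'}$, for every node $w'\ne w$ on the path of $w$.

These are at most $4\ell$ seeds. We pad the list with zeros and read it as an element of $\mathbb F=\mathbb F_{2^{4\lambda^2}}$. Let $\rho_w$ be the first $d_j$ bits of $G(J_w)$. The *secret* of $w$ is
$$v_w=(\theta_w,\theta_w^2,\dots,\theta_w^\tau,\rho_w)\in\mathbb F_2^{e_j}.\tag{1}$$

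**Instances and labels.** Let $p=(p_1,\dots,p_\ell)$, where $p_j$ maps positions to $\mathbb F_2^{(\ell-j+1)\times e_j}$. The $p_j$ are drawn independently from $4N$-wise independent families. For example, one may take a random polynomial of degree less than $4N$ over a large enough binary field and truncate its values. Define
$$A_{i,j}=B_{i,j}+p_j(i),\qquad x_i=(p,\,i,\,A_{i,1},\dots,A_{i,\ell}).$$
The label $y_i\in\mathbb F_2^\ell$ is computed bit by bit. For $j=\ell,\ell-1,\dots,1$, let $u_{i,j}$ denote its first $\ell-j$ bits, and set the next bit to
$$y_i[\ell-j+1]=\big\langle(1,u_{i,j}),\,A_{i,j}\,v_{w_j(i)}\big\rangle.\tag{2}$$

The concept $h_{K,p}$ maps each $x_i$ to $y_i$ and every other instance to $\bot$. It is computable in polynomial time. We call the $x_i$ *valid*. The instance space also contains a point $x_\bot$ that is valid for no concept.

Equation (2) is linear in the secret, with coefficient vector $a_{i,j}=A_{i,j}^{\top}(1,u_{i,j})$. Call $(K,p)$ *good* if, for every $j$, the vectors $a_{i,j}$ of any $2e_j$ distinct positions span a subspace of codimension less than $\tau$. The class of Theorem 1 is
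$$\mathcal C=\{h_{K,p}:(K,p)\text{ is good}\}.$$

### C. Learning from Exact Labels

**Lemma 2.** For every $K$, the pair $(K,p)$ is good with probability $1-\mathrm{negl}(\lambda)$ over $p$.

**Lemma 3.** Let $(K,p)$ be good, and let $w$ have depth $j\ge1$.

(a) From $p$, $w$ and $\theta_w$, one can compute $(x_i,y_i)$ in polynomial time for any position $i$ to the right of the block of $w$.

(b) From $2e_j$ distinct pairs $(x_i,y_i)$ in the block of $w$, one can compute in polynomial time a list of at most $\tau$ elements that contains $\theta_w$.

Under any distribution, the leftmost $O(N)$ distinct sampled positions include enough points of some block to decode its payload. Everything to the right of that block can then be predicted.

**Theorem 2.** An efficient algorithm learns $\mathcal C$ from $O(N/\varepsilon)$ exactly labeled examples, with success probability at least $9/10$.

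### D. Hardness of Learning from Queries

Let $\mathcal D_{K,p}$ be uniform on the valid instances. Put
$$Q=2^{\ell-\min\{b,\ell\}}\ge\frac k{2^{b+1}},\qquad \kappa_j=\min\{1,\,2^{j-1}/Q\}.$$
The number $\kappa_j$ is the cost of one question at depth $j$. This cost at most doubles from one depth to the next, while the expected number of examples in a block falls by a factor of four. This is why the construction loses no logarithmic factor.

Draw $n$ training positions and one test position, independently and uniformly. Call a position *special* if it is the test position or occurs more than once in training. Let $X_w$ count the training draws in the block of $w$, and let $S_w$ count its special positions.

**Lemma 4.** If $n\le NQ/240$, then with probability $1-\mathrm{negl}(\lambda)$ every node $w$ of depth $j\ge1$ satisfies
$$\kappa_jX_w+S_w\le d_j/16 .$$

**Theorem 3.** Suppose that Assumption 1 holds, and draw $(K,p)$ uniformly. A polynomial-time $b$-bit query learner that uses at most $NQ/240$ examples from $\mathcal D_{K,p}$ predicts the label of a fresh instance with probability at most $3/k+\mathrm{negl}(\lambda)$.

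Below this sample size, the learner is therefore within a constant factor of random guessing, up to a negligible term.

## V. Interpretation and Scope

The results are worst-case statements, so we report no experiments.

First, Theorem 1 limits every general method for query-response learning. No risk estimator, risk correction or query policy can turn all efficient supervised learners into efficient one-question learners at a price of $o(k)$. A better guarantee must use structure of the particular hypothesis class.

Second, it matters how questions are distributed among examples. For $\mathcal C$, one question per example requires $\Theta(Nk/\varepsilon)$ questions in total. Asking $\lceil\log_2k\rceil$ questions per example requires only $O(N\log k/\varepsilon)$. Up to absolute constants, each follow-up question halves the number of examples needed.

Third, some complexity assumption is necessary. For an efficient supervised learner and parity queries, the search in Proposition 2 runs in polynomial time with an NP oracle. If $\mathrm P=\mathrm{NP}$, the price at fixed accuracy is therefore $O(\log k)$ for every class.

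There are two limitations. The class $\mathcal C$ is built for the separation, and the theorem does not give the price for a particular family such as linear classifiers. Also, the proof uses the order of arrival in Definition 1. It does not cover a learner that inspects the whole unlabeled sample before choosing its first question.

## VI. Conclusion

One yes/no answer per example carries almost enough information to replace exact labels, but polynomial-time learners cannot always extract it. Assuming one-way functions, the worst-case price of $b$ questions per example is $\Theta(k/2^b)$, and guessing the label is an optimal query design up to a constant factor. It remains open whether the same price holds for pool-based learners, and which standard hypothesis classes avoid it.

## Appendix A. Proofs of Propositions 1 and 2

We use two standard consequences of the multiplicative Chernoff bound.

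**Tail bound.** If $X$ is binomial and $a\ge6EX$, then $\Pr[X\ge a]\le2^{-a}$.

**Selection.** Suppose that one of $F$ predictors has risk at most $\varepsilon/4$. Suppose also that each fresh example contradicts a predictor $f$ with probability $\alpha R(f)$, where $\alpha\ge1/2$. After $O(\log(2F)/\varepsilon)$ examples, the least contradicted predictor has risk at most $\varepsilon$ with probability at least $0.99$. This follows by comparing each empirical frequency with $\alpha\varepsilon/2$ and taking a union bound.

**Proof of Proposition 1.** For each example, draw $a$ uniformly from $\mathcal Y$ and ask for $\min\{(y-a)\bmod k,\ q\}$. This answer fits in $b$ bits. It is smaller than $q$ with probability $q/k$, independently of $(x,y)$, and in that case it determines $y$. The examples so identified are independent and have the original distribution. Their expected number is at least $8n$. By the Chernoff bound, there are fewer than $n$ with probability at most $\exp(-(7/8)^2\cdot4n)\le e^{-3n}$. ∎

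**Proof of Proposition 2.** Draw $n$ instances and fix the coins of the supervised algorithm. Run it on all $k^n$ labelings of these instances. With probability $1-\delta$, the true labeling gives a predictor of risk at most $\varepsilon/4$. A fresh response contradicts $f$ with probability $\alpha R(f)$, so selection applies with $F=k^n$. ∎

## Appendix B. Proof of Lemma 1

We may assume that the player is deterministic. Write $c_t=q_t2^{-r-1}$ for the cost of round $t$. Below, $E_v$ averages over $v\in V$ and $E_\sigma$ over $\sigma\in\mathbb F_2^{r+1}$, both uniformly.

**Step 1: one question.** Fix $g=g_t$. Let $P$ be the law of $g(u,z)$ for uniform $(u,z)$. Let $P_\sigma$ be the law of $g(u,\langle(1,u),\sigma\rangle)$ for uniform $u$. Then $E_\sigma P_\sigma=P$ and $P_\sigma\le2P$. Hence
$$\chi_t(\sigma):=\sum_{a:P(a)>0}\frac{P_\sigma(a)^2}{P(a)}-1\in[0,1].$$

For uniform $\sigma$, the bits $\langle(1,u),\sigma\rangle$ are uniform and pairwise independent as $u$ varies. Thus $P_\sigma(a)$ is an average of $2^r$ pairwise independent indicators. Each indicator has mean $0$, $1/2$ or $1$, so its variance is at most half its mean. It follows that $\mathrm{Var}_\sigma P_\sigma(a)\le2^{-r-1}P(a)$. Dividing by $P(a)$ and summing over at most $q_t$ answers gives
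$$E_\sigma\chi_t(\sigma)\le c_t.\tag{3}$$

**Step 2: hashing.** Fix $W:V\to[0,\omega]$. For a uniform matrix $A$, put $\nu_A(\sigma)=E_v[W(v)\mathbf 1\{Av=\sigma\}]$. Distinct vectors collide under $A$ with probability $2^{-r-1}$, so
$$E_A\sum_\sigma\big(\nu_A(\sigma)-2^{-r-1}E_vW\big)^2\le\omega^22^{-d}.$$
Put $\eta=2^{(r+1-d)/2}$. The Cauchy–Schwarz inequality gives
$$E_A\sup_{\|\phi\|_\infty\le1}\Big|E_v[W(v)\phi(Av)]-E_vW\cdot E_\sigma\phi(\sigma)\Big|\le\omega\eta.\tag{4}$$
Because the supremum is inside the expectation, $\phi$ may depend on $A$ and on the answer.

**Step 3: a stopped game.** Put $H=2^{d/8}$. The hypothesis on $r$ gives $H^2\eta\le2^{-d/8}$.

For the answer $a_t$ in round $t$, let $\psi_t(\sigma)=P_\sigma(a_t)/P(a_t)$. Then $|\psi_t-1|\le1$ and $E_\sigma\psi_t=1$. Define $\Lambda_0(v)=1$ and
$$\Lambda_t(v)=\begin{cases}\Lambda_{t-1}(v)\,\psi_t(A_tv),&\Lambda_{t-1}(v)\le H,\\ \Lambda_{t-1}(v),&\text{otherwise.}\end{cases}$$
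The *stopped* game plays round $t$ as in the real game if $\Lambda_{t-1}(v)\le H$, and as in the ideal game otherwise. Given $v$, its transcript has density $\Lambda_T(v)$ with respect to the ideal transcript. Write $E_0$ for expectation over the ideal transcript.

**Step 4: the real and stopped games are close.** Put $\Phi_t=E_0E_v\Lambda_t(v)^2$ and $W=\Lambda_{t-1}^2\mathbf 1\{\Lambda_{t-1}\le H\}$. Averaging over $a_t$ gives
$$\Phi_t=\Phi_{t-1}+E_0E_v[W(v)\chi_t(A_tv)].$$
The function $W$ is at most $H^2$ and is determined before $A_t$ is drawn. By (3) and (4),
$$\Phi_t\le(1+c_t)\Phi_{t-1}+H^2\eta .$$
Therefore $\Phi_T\le e^{d/16}(1+T)$.

The real and stopped games can be coupled to agree unless $\Lambda_T(v)>H$ in the stopped game. That event has probability
$$E_0E_v\big[\Lambda_T\mathbf 1\{\Lambda_T>H\}\big]\le\Phi_T/H\le(T+1)2^{-d/30}.$$

**Step 5: the stopped and ideal games are close.** The stopped transcript has density $E_v\Lambda_T(v)$. Apply (4) with $W=\Lambda_{t-1}\mathbf 1\{\Lambda_{t-1}\le H\}$ and $\phi=\psi_t-1$. This gives
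$$E_0\big|E_v\Lambda_t-E_v\Lambda_{t-1}\big|\le H\eta.$$
Summing over $t$ bounds the distance by $TH\eta\le T2^{-d/30}$. Adding the bound from Step 4 proves the lemma. ∎

## Appendix C. Proofs for Exact Labels

**Proof of Lemma 2.** Fix $j$, and condition on all $p_{j'}$ with $j'\ne j$. By (2), the prefixes $u_{i,j}$ depend only on $K$ and on the $p_{j'}$ with $j'>j$, so they are now fixed. Since $(1,u_{i,j})\ne0$, the vectors $a_{i,j}$ are uniform and $4N$-wise independent. Note that $2e_j\le4N$.

There are at most $2^{\tau e_j}$ subspaces of codimension $\tau$, and at most $M^{2e_j}$ choices of positions. The condition at depth $j$ therefore fails with probability at most
$$2^{\tau e_j}M^{2e_j}2^{-2\tau e_j}=(M^22^{-\tau})^{e_j}\le2^{-e_j},$$
because $M\le\lambda^64^\lambda$. A union bound over $j$ finishes the proof. ∎

**Proof of Lemma 3.** (a) Position $i$ lies below a right sibling $w'$ of some node on the path of $w$. The payload $\theta_w$ contains $K_{w'}$, which determines all seeds and matrices $B_{i,j}$ in the subtree of $w'$.

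It remains to compute the secrets of the nodes above $i$. Outside the subtree of $w'$, these require only:

- the $K$-seeds of right siblings of nodes on the path of $w'$;
- the $J$-seeds of the other nodes on that path.

All of these occur in $\theta_w$. Hence $x_i$ can be computed, and (2) gives $y_i$.

(b) The examples give $2e_j$ linear equations in $v_w$. By goodness, their solutions form an affine space of dimension at most $\tau-1$ over $\mathbb F_2$. Compute this space and discard the last $d_j$ coordinates. The result has the form
$$\xi_0+\mathrm{span}_{\mathbb F_2}\{\xi_1,\dots,\xi_{\tau-1}\},\qquad \xi_0,\dots,\xi_{\tau-1}\in\mathbb F^\tau.$$
Linear algebra over $\mathbb F$ gives a nonzero $\gamma\in\mathbb F^\tau$ with $\gamma\cdot\xi_1=\dots=\gamma\cdot\xi_{\tau-1}=0$. By (1), $\theta_w$ is a root of the nonconstant polynomial
$$\sum_{a=1}^{\tau}\gamma_aZ^a-\gamma\cdot\xi_0 .$$
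This polynomial has at most $\tau$ roots. Over a field of characteristic two, they can be found in polynomial time [22]. ∎

**Proof of Theorem 2.** Draw $n=\lceil1680N/\varepsilon\rceil$ examples. The valid ones are exactly those whose label is not $\bot$, and any of them reveals $p$.

Let $f_0$ return the observed label on sampled instances and $\bot$ elsewhere. For each node $w$ of depth $j\ge1$ whose block contains at least $2e_j$ distinct sampled positions, run Lemma 3(b). For each resulting $\theta$, define a candidate $f_{w,\theta}$ as follows.

- On an unsampled instance that names a position $i$ to the right of the block of $w$, run Lemma 3(a) with $\theta$. Output the computed label if the instance equals the computed $x_i$, and output $\bot$ otherwise.
- On all other instances, agree with $f_0$.

There are at most $1+n\ell\tau$ candidates. Their number is also $2^{O(\lambda)}$, because the tree has $2^{O(\lambda)}$ nodes.

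Let $U$ be the set of unsampled valid instances that have fewer than $21N$ distinct sampled positions to their left. We claim that some candidate errs only on $U$.

If no position has $21N$ sampled positions to its left, then $f_0$ is such a candidate. Otherwise, let $i^*$ be the leftmost position that does. The positions to its left consist of fewer than $N$ positions in its own leaf, together with at most three whole blocks at each depth. Since
$$N+6\sum_je_j\le N+12N\sum_jj^{-2}<21N,$$
one of these blocks, say that of $w$ at depth $j$, contains at least $2e_j$ sampled positions. Then $f_{w,\theta_w}$ is a candidate. It errs only on unsampled valid instances to the left of $i^*$, and these lie in $U$. This proves the claim.

Now consider $n+1$ independent draws. A draw can belong to the set $U$ defined by the other $n$ only if its position occurs once and is among the $21N$ leftmost distinct positions. At most $21N$ draws have this property. By symmetry,
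$$E\,\mathcal D(U)\le\frac{21N}{n+1}\le\frac{\varepsilon}{80}.$$
By Markov's inequality, some candidate has risk at most $\varepsilon/4$ with probability at least $0.95$. Selection on $O(\lambda/\varepsilon)$ fresh examples completes the proof. ∎

## Appendix D. Proofs of the Lower Bound

**Proof of Lemma 4.** Fix $w$ at depth $j$, and put $\bar X=d_j/(40\kappa_j)$. We have
$$\kappa_jEX_w\le\frac{2^{j-1}}Q\cdot\frac{NQ}{240}\cdot4^{-j}=\frac{N2^{-j-1}}{240}\le\frac{d_j}{240}.$$
Thus $\bar X\ge6EX_w$, and $X_w\le\bar X$ except with probability $2^{-d_j/40}$.

If $\kappa_j=1$, this event gives $S_w\le X_w+1\le d_j/40+1$.

Suppose instead that $\kappa_j=2^{j-1}/Q<1$, and condition on a value $X_w\le\bar X$. The block has $4^{\ell-j}N$ positions. The number of draws in it that repeat an earlier draw is therefore dominated by a binomial variable of mean at most
$$\frac{\bar X^2}{4^{\ell-j}N}=\frac{d_j^2}{1600N}\cdot\frac{4Q^2}{4^\ell}\le\frac{d_j}{1600}.$$
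Here we used $Q\le2^{\ell-1}$ and $d_j\le N$. So again $S_w\le d_j/40+1$, except with probability $2^{-d_j/40}$.

In both cases $\kappa_jX_w+S_w\le d_j/20+1\le d_j/16$. There are at most $2\cdot4^\lambda$ nodes and $d_j\ge\lambda^4$, so a union bound applies. ∎

**Proof of Theorem 3.** The number $n$ of examples is polynomial in $\lambda$. The training and test positions are independent of $(K,p)$ and of the learner's coins. Fix any such positions that satisfy Lemma 4. Consider the experiment that runs the learner and outputs $1$ if its hypothesis is correct on the test instance.

Call a node *active* if its block contains a training or test position. There are at most $(n+1)(\ell+1)$ active nodes, and only their secrets are used. Traverse them depth first, visiting children from left to right. Make the following cumulative changes to the experiment.

1. On entering $w$, replace $G(K_w)$ by a uniform string.
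2. On leaving a node $w$ of depth $j\ge1$, replace $\rho_w$ by a uniform string.
3. Immediately afterwards, for each training or test position $i$ in the block of $w$, replace $y_i[\ell-j+1]$ by a fresh uniform bit. Later bits of $y_i$ are still computed from earlier bits by (2).

After change 3, the secret $v_w$ is no longer used. Every intermediate experiment is computed by a circuit of polynomial size. We show that each change has a negligible effect.

*Change 1.* The seed $K_w$ is uniform, either because $w$ is the root or by change 1 at its parent. Apart from being the input to $G$, it occurs only in payloads of nodes in the subtrees of left siblings of $w$. The traversal has already left every active node in those subtrees, so those payloads are unused. Thus $K_w$ affects the experiment only through $G(K_w)$, and pseudorandomness applies.

*Change 2.* The seed $J_w$ is uniform by change 1 at $w$. Apart from generating $\rho_w$, it occurs only in payloads of proper descendants of $w$, which are now unused. Pseudorandomness applies again.

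*Change 3.* Consider the training and test positions $i$ in the block of $w$. Their matrices $B_{i,j}$ are independent and uniform by change 1 at the leaves. Their prefixes $u_{i,j}$ are independent and uniform by change 3 at deeper nodes.

Condition on all randomness other than these matrices, these prefixes, $\rho_w$, and the bits that change 3 introduces at $w$. Then:

- $v_w$ is uniform on a set of size $2^{d_j}$, and it is used only in bit $\ell-j+1$ of these labels;
- the matrices $A_{i,j}$ are independent and uniform, and $A_{i,j}$ has no effect before $i$ first appears;
- once $A_{i,j}$ is known, so is $x_i$, and $y_i$ is a known function of $(u_{i,j},\,y_i[\ell-j+1])$.

The rest of the experiment is therefore a player in the game of Lemma 1, with $r=\ell-j$ and $d=d_j$. There is one round for each distinct training or test position in the block, in order of first appearance.

If the position is special, or if $\kappa_j=1$, the player requests the whole pair at cost $1$. It can then answer every question about that position and check the test prediction. Otherwise, the player forwards the learner's single question at cost $2^{b-r-1}=\kappa_j$.

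The total cost is at most $\kappa_jX_w+S_w\le d_j/16$. The experiments before and after change 3 are the real and ideal games. By Lemma 1, their output probabilities differ by at most $(2n+3)2^{-\lambda^4/30}$.

There are polynomially many changes, so their total effect is negligible. This bound is uniform over the fixed positions, since those can be hardwired into a distinguishing circuit.

In the final experiment, the labels of distinct positions are independent and uniform in $\mathbb F_2^\ell$, and they are independent of the instances. Unless the test position occurred in training, the prediction is correct with probability at most $2^{-\ell}$. Averaging over positions and using Lemma 4, the original success probability is at most
$$2^{-\ell}+\frac nM+\mathrm{negl}(\lambda)\le\frac{241}{240}\,2^{-\ell}+\mathrm{negl}(\lambda)\le\frac3k+\mathrm{negl}(\lambda).\qquad∎$$

**Proof of Theorem 1.** Part (a) is Theorem 2. For (b), put $n_0=NQ/240$. Suppose that an efficient learner violates the bound for infinitely many $\lambda$. Since $k/2^b\le2Q$, it then uses at most $n_0/(24\varepsilon)$ examples.

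Draw $(K,p)$ uniformly. By Lemma 2, $h_{K,p}\in\mathcal C$ except with negligible probability. Run the learner on the distribution that draws from $\mathcal D_{K,p}$ with probability $4\varepsilon$ and returns $x_\bot$ otherwise. Questions about $x_\bot$ can be answered without the annotator. The expected number of draws from $\mathcal D_{K,p}$ is at most $n_0/6$. Abort if there are more than $n_0$, which has probability at most $2^{-n_0}$.

With probability $2/3-\mathrm{negl}(\lambda)$, the output has risk at most $\varepsilon$ under the mixture, and hence at most $1/4$ under $\mathcal D_{K,p}$. It thus predicts a fresh label from $\mathcal D_{K,p}$ with probability at least $1/2-\mathrm{negl}(\lambda)$. Since $3/k\le3/8$, this contradicts Theorem 3. ∎

**Proof of Corollaries 1 and 2.** Corollary 1 combines Theorem 1 with Proposition 1.

For Corollary 2, suppose first that $k/2^b$ is polynomially bounded. Raise the success probability of the supervised learner to $9/10$ by repetition and selection, and then apply Proposition 1. If $k/2^b$ is not polynomially bounded, then Theorem 1(b) with $\varepsilon=1/4$ excludes every efficient $b$-bit query learner for $\mathcal C$. ∎
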